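# Intersample Safety without Fast Sampling: When the Sampled MDP Determines a Control-Affine Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that controls a continuous-time plant through a zero-order hold observes only a sampled Markov decision process (MDP), yet its constraints must hold between samples. Existing guarantees bridge this gap with a short sampling period. We show that the sampled MDP of a nonlinear control-affine plant usually determines the motion between samples, however long the period is. For complete, accessible analytic plants, we classify the exceptions. A plant with a hidden rotation or a clock is ambiguous at every period. Every other plant is uniquely determined at all but finitely many periods in each bounded interval. For generic smooth plants with at least two states, uniqueness holds at all periods simultaneously, and the reconstruction is local and Lipschitz stable. Consequently, the largest intersample-safe control sets can be learned to any margin from polynomially many transitions, with exponents independent of the period.

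## I. Introduction

Reinforcement learning (RL) is increasingly asked to control physical systems under hard state constraints. The learner records transitions at isolated instants, but a violation can begin and end between two records. Safety can be guaranteed only if the transitions reveal what happens between them, or if this information comes from elsewhere.

Hard constraints are often imposed through control barrier functions [1], either by filtering actions or by restricting the support of a stochastic policy [2]. For sampled-data plants, the barrier inequality is tightened to absorb the motion during one hold [3], [4]. Sharma and Sivaranjani [5] combine these ideas in a policy gradient method. They require known bounds on the barrier expression and its rate of change, and a period that is short relative to these bounds. Methods that learn such information from data [6], [7] also rely on a short period. This leaves open whether intersample safety is a property of the sampled MDP at all.

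System identification suggests that it is not. Different linear plants can produce identical samples [8], [9], and this *aliasing* is customarily excluded by sampling above a Nyquist rate. The closest nonlinear result we know is due to Zeng et al. [10], who derive a critical sampling period for autonomous systems from the Koopman spectrum. Uniqueness can also follow from behavior near fixed points, as in the theory of commuting diffeomorphisms [11]. Neither approach exploits the dependence of the dynamics on an input.

We show that affine dependence on the input changes the answer. The paper makes three contributions.

- First, we classify aliasing for complete, accessible analytic plants. Outside a locally finite set of periods, it has exactly two causes, and neither depends on the sampling rate. Competing models may be arbitrary smooth control-affine plants, with no bound on their speed.
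- Second, we derive a linear equation for the dynamics at a state, with coefficients computed from the sampled map near that state. For generic plants, it determines the dynamics up to scale at every state and every period, using an arbitrarily small open set of inputs.
- Third, we prove a Lipschitz stability estimate and a sample-complexity bound for learning intersample-safe control sets.

Several tools have earlier sources. Hansen and Scheinkman [12] used the commutation of a generator with its transition operator to identify Markov processes. The vector fields $V_i$ below come from discrete-time geometric control [13]. Our eigenvalue condition is of Kalman–Ho–Narendra type [14], and the clock alternative follows the accessibility theory of [15]. The finite-jet argument resembles the classical one for Killing fields, and the dimension count follows embedding theory [16], [17].

### Organization

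Section II states the problem. Sections III–V present the three results, and Section VI works out an example. All proofs are in the Appendix.

### Notation

Smooth means $C^\infty$. The Lie bracket is $[A,B]=DB\,A-DA\,B$. Pushforward and pullback are $\Psi_*A=(D\Psi\,A)\circ\Psi^{-1}$ and $\Psi^*A=(D\Psi)^{-1}A\circ\Psi$. The jet $j^k_x\phi$ lists the derivatives of $\phi$ at $x$ of order at most $k$, and $\|\phi\|_{C^k(K)}=\sup_{x\in K}\|j^k_x\phi\|$.

## II. Problem Formulation

### A. System and Sampled MDP

Let $\mathcal U\subset\mathbb R^m$ be a bounded open box, and consider

$$\dot x=X_u(x):=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in\mathbb R^n,\ u\in\mathcal U. \tag{1}$$

We call any such input-affine family of smooth vector fields a *plant*. Plants form a vector space $\mathcal P$, with the topology of locally uniform convergence of all derivatives. The symbols $X(x)$ and $j^k_xX$ refer to the tuple $(f,g_1,\dots,g_m)$. An *equilibrium pair* $(x,u)$ satisfies $X_u(x)=0$.

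Let $\Phi^u_t$ be the flow of $X_u$. Holding the input for a period $\delta>0$ gives

$$x_{k+1}=F_\delta(x_k,u_k),\qquad F_\delta(x,u):=\Phi^u_\delta(x). \tag{2}$$

We write $F^Y_\delta$ for the sampled map of another plant $Y$. The sampled MDP of [5] depends on the plant only through $F_\delta$.

### B. Safety

Let $\mathcal S=\{h\ge0\}$, where $h$ is a known $C^1$ function. For $\varepsilon\ge0$, define

$$\mathcal C^\varepsilon_\delta(x):=\{u\in\mathcal U:\ h(\Phi^u_t(x))\ge\varepsilon\text{ for all }t\in[0,\delta]\}. \tag{3}$$

A trajectory is safe at all times exactly when $u_k\in\mathcal C^0_\delta(x_k)$ for every $k$. Barrier margins give inner approximations of this set. We ask whether the set itself can be recovered from $F_\delta$.

### C. Aliasing

A plant $Y\ne X$ is an *alias* of $X$ at period $\delta$ if $F^Y_\delta=F_\delta$ on $\mathbb R^n\times\mathcal U$. No learner sampling at that period can distinguish the two.

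For example, if $X$ is the oscillator $\dot p=v$, $\dot v=-p+u$, then $(1+2\pi/\delta)X$ is an alias. It makes one extra revolution during each hold, so it can hit an obstacle that $X$ never approaches.

Every flow preserves its own generator. Hence $X$ and all its aliases solve

$$D_xF_\delta(x,u)\,Z_u(x)=Z_u\big(F_\delta(x,u)\big). \tag{4}$$

This equation is linear in the unknown plant $Z$, and its coefficients involve only the sampled MDP.

## III. Classification of Aliasing

A plant $Z$ *commutes* with $X$ if $[X_u,Z_u]=0$ for all $u\in\mathcal U$. Two structures produce aliases.

- A *hidden rotation* is a nonzero plant $Z$ that commutes with $X$ and whose time-one flow is the identity for every $u\in\mathcal U$.
- A *clock* is a smooth function $\sigma$ with $L_f\sigma=1$ and $L_{g_i}\sigma=0$ for all $i$.

Neither definition involves $\delta$. A plant with an equilibrium pair has no clock.

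**Assumption III.1.** The fields $f,g_i$ are real analytic, each $X_u$ with $u\in\mathcal U$ is complete, and the Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ at every point.

**Theorem III.2 (Classification).** *Let Assumption III.1 hold.*

*(i) If $X$ has a hidden rotation or a clock, then it has an alias at every period.*

*(ii) If $X$ has no clock, there is a set $E\subset(0,\infty)$, finite in every bounded interval, with the following property. For $\delta\notin E$, the plants solving (4) are exactly those that commute with $X$. The aliases at such a period are exactly the plants $X+Z/\delta$, where $Z$ is a hidden rotation.*

*In particular, if $X$ has neither structure, then for every $\delta\notin E$ the sampled MDP determines $X$ and all the sets (3).*

*Proof:* See Appendix, item (i).

The set $E$ plays the role of the pathological sampling periods of linear theory. There is no critical period beyond which identifiability is lost.

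*Remark III.3.* If the competing plants are also analytic and complete, it suffices to know $F_\delta$ on any nonempty open set, by analytic continuation. This set may be the interior of the support of a very conservative safe policy.

## IV. Local Reconstruction at Every Sampling Period

We now drop analyticity and completeness.

### A. A Linear Equation at One State

Equation (4) couples two possibly distant states. Affinity in the input lets us eliminate the second one. Write $\partial_i=\partial/\partial u_i$ and set $V_i:=(D_xF_\delta)^{-1}\partial_iF_\delta$.

**Lemma IV.1.** *If a plant $Z$ satisfies (4) near $(x,u)$, then at $(x,u)$,*

$$[V_i,[V_i,Z_u]]-[\partial_iV_i,Z_u]-2[V_i,\partial_iZ]=0,\qquad i=1,\dots,m. \tag{5}$$

*Proof:* See Appendix, item (ii).

We write the left side of (5) as $\Lambda_i(x,u)\,j^2_xZ$. The matrix $\Lambda_i(x,u)$ depends only on the 3-jet of $F_\delta$ at $(x,u)$. Thus every input supplies linear equations for the same finite vector $j^2_xX$.

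### B. Generic Uniqueness

Call a closed set $\mathcal B\subset\mathcal P$ *thin* if there is a nonzero finite-dimensional space of compactly supported plants, every translate of which meets $\mathcal B$ in a Lebesgue-null set. A set of plants is *generic* if its complement lies in a countable union of thin sets. Generic sets are both residual and prevalent in the sense of [17].

**Theorem IV.2 (Local Reconstruction).** *Let $n\ge2$. There is a generic set $\mathcal G\subset\mathcal P$ such that the following hold for every $X\in\mathcal G$ and every $\delta>0$.*

*(i) Let $x\in\mathbb R^n$, and let $\mathcal C\subset\mathcal U$ be a nonempty open set on which $F_\delta(x,\cdot)$ is defined. Then*

$$\bigcap_{u\in\mathcal C}\ \bigcap_{i=1}^m\ker\Lambda_i(x,u)=\mathbb R\,j^2_xX. \tag{6}$$

*(ii) Suppose $F^Y_\delta=F_\delta$ on a nonempty open set $\Omega\subset\mathbb R^n\times\mathcal U$ whose state projection $D$ is connected. Then $Y=cX$ on $D$ for a constant $c$. If $D=\mathbb R^n$, or if $\Omega$ contains an equilibrium pair, then $c=1$.*

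*Proof:* See Appendix, item (iii).

Trajectories may leave $D$ between samples. When $c=1$, the theorem shows that such excursions can be detected from transitions that start in $D$.

*Remark IV.3.* Varying the input is essential. For a fixed input, take coordinates $(t,\xi)$ around a non-closed arc in which $X_u=\partial_t$. The field $\partial_t+\epsilon\cos(2\pi t/\delta)\,\partial_{\xi_1}$ has the same time-$\delta$ map there, but different paths.

## V. Stability, Safety, and Sample Complexity

**Assumption V.1.**

(i) The set $\mathcal S$ is compact and connected, and $\nabla h\ne0$ where $h=0$.

(ii) The exploration set $\Omega\subset\mathcal S\times\mathcal U$ is relatively open, projects onto $\mathcal S$, and contains an equilibrium pair $(x_*,u_*)$ with $h(x_*)>0$.

(iii) The pairs $(x_\ell,u_\ell)$, $\ell\le N$, are drawn independently from a density that is bounded away from zero on compact subsets of $\Omega$. Each observed successor satisfies $\|x^+_\ell-F_\delta(x_\ell,u_\ell)\|\le\nu$.

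(iv) We know an integer $s\ge4$ and constants $R,M$ such that $X\in\mathcal M$. Here $\mathcal M$ consists of the plants whose solutions from $\mathcal S\times\mathcal U$ stay in the ball of radius $R$ on $[0,\delta]$, and whose $C^s$ norm on that ball is at most $M$.

No smallness condition links $M$ and $\delta$.

> **Algorithm 1: Safe control sets from sampled transitions**
>
> 1. Let $\widehat{\mathcal M}$ consist of all $Y\in\mathcal M$ with $\|F^Y_\delta(x_\ell,u_\ell)-x^+_\ell\|\le\nu$ for every $\ell$.
> 2. Return the sets $\widehat{\mathcal C}(x)$ of inputs $u\in\mathcal U$ for which every $Y\in\widehat{\mathcal M}$, started at $x$, stays in $\mathcal S$ on $[0,\delta]$.

**Theorem V.2 (Stability and Sample Complexity).** *Let $n\ge2$, $X\in\mathcal G$ and $\delta>0$, and let Assumption V.1 hold. There are a compact set $\Omega'\subset\Omega$ and a constant $C$ such that*

$$\|Y-X\|_{C^2(\mathcal S)}\le C\,\|F^Y_\delta-F_\delta\|_{C^3(\Omega')}\qquad\text{for all }Y\in\mathcal M. \tag{7}$$

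*Moreover, let $\varepsilon,\beta\in(0,\tfrac12)$, and suppose*

$$N\ge C\varepsilon^{-\frac{n+m}{s-3}}\log\frac1{\varepsilon\beta},\qquad \nu\le C^{-1}\varepsilon^{\frac{s}{s-3}}.$$

*Then, with probability at least $1-\beta$,*

$$\mathcal C^\varepsilon_\delta(x)\subseteq\widehat{\mathcal C}(x)\subseteq\mathcal C^0_\delta(x)\qquad\text{for all }x\in\mathcal S. \tag{8}$$

*The second inclusion holds for every data set.*

*Proof:* See Appendix, item (iv).

Any policy that always selects from $\widehat{\mathcal C}$ is therefore safe at all times. On the event (8), every policy that keeps $h\ge\varepsilon$ remains admissible, even if it uses inputs far from those explored. The best return over the learned sets is then at least the best return attainable with margin $\varepsilon$ at the same period.

*Remark V.3.* The constant $C$ depends on the plant, the period and the data of Assumption V.1, and we do not bound it explicitly. We make no claim about the running time of Algorithm 1. The theorem also does not make data collection safe. The data may come from logs, a simulator, or a conservative truncated policy as in [5].

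## VI. Oscillator Example

Consider a mass on a hardening spring:

$$\dot p=v,\qquad \dot v=-p-\kappa p^3+u,\qquad\kappa\ge0. \tag{9}$$

Conservation of energy gives completeness. Since $g=\partial_v$ and $[f,g]=-\partial_p$, Assumption III.1 holds and there is no clock. For $\kappa=0$, Section II-C gives an alias at every period.

**Proposition VI.1.** *For every $\kappa>0$, the only plants that commute with (9) are its constant multiples, and none is a hidden rotation. Hence (9) has no alias at any period outside a locally finite set.*

*Proof:* See Appendix, item (v).

Nonlinearity alone does not explain this. Let $\tau_u(x)$ be the period of the orbit through $x$ under the constant input $u$, extended continuously to the equilibrium. The family $(1+\tau_u/\delta)X_u$ has the same sampled map as (9), for every $\delta$. For $\kappa>0$, it is excluded only because it is not affine in $u$.

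## VII. Conclusion

For control-affine plants with measured state, a long sampling period does not by itself hide intersample behavior. Under Assumption III.1, ambiguity outside a locally finite set of periods comes from a hidden rotation or a clock. For generic smooth plants, local data determine the dynamics stably at every period. It remains open to quantify how the stability constant grows with the period, and to treat partial state measurements.

## Appendix: Proofs

### (i) Proof of Theorem III.2

Let $Z$ be a hidden rotation. Complete commuting fields have commuting flows, so $X_u+Z_u/\delta$ has time-$\delta$ flow $\Phi^u_\delta$.

Let $\sigma$ be a clock. Put $\theta(r)=r+\frac{\delta}{4\pi}\sin\frac{2\pi r}{\delta}$ and $Y=X/\theta'(\sigma)$. The field $Y_u$ follows the orbits of $X_u$, and $\theta(\sigma)$ grows at unit rate along it. In time $\delta$, the clock therefore advances by exactly $\delta$. Thus $Y$ is an alias, which proves (i).

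For (ii), define $(T_tZ)_u:=(\Phi^u_t)_*Z_u$. This is a one-parameter group of linear maps on $u$-dependent vector fields, and (4) says that $T_\delta Z=Z$. In general, $T_t$ destroys affinity in $u$. Let

$$\mathcal W:=\{Z\in\mathcal P:\ T_tZ\text{ is affine in }u\text{ for all }t\in\mathbb R\}.$$

*Step 1: for most periods, solutions of (4) lie in $\mathcal W$.* Put $b=(x,u)$. By the chain rule, the Hessian of $T_tZ$ in the input, evaluated at $(\Phi^u_t(x),u)$, equals $A(t,b)\,j^2_xZ$. The matrix $A$ is analytic on $\mathbb R\times\mathbb R^n\times\mathcal U$ and does not depend on $Z$.

Let $\mathcal R(b)$ be the span of the rows of $A(t,b)$ over all $t\in\mathbb R$. Let $d$ be its largest dimension, attained at $b_0$. By continuity, we can select $d$ independent rows at $b_0$ at rational times $k_1/r,\dots,k_d/r$, with integers $k_i$ and $r\ge1$.

Let $\mu(\delta,b)$ be the Gram determinant of the corresponding rows at times $k_1\delta,\dots,k_d\delta$, with $\mu=1$ if $d=0$. This function is analytic, and $\mu(1/r,b_0)\ne0$. Hence $E_1:=\{\delta>0:\mu(\delta,b_0)=0\}$ is finite in every bounded interval.

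Let $\delta\notin E_1$ and $T_\delta Z=Z$. For a dense set of $b$ we have $\mu(\delta,b)\ne0$, so the selected rows span $\mathcal R(b)$. They annihilate $j^2_xZ$, because $T_{k_i\delta}Z=Z$ is affine. Thus $A(t,b)j^2_xZ=0$ for all $t$ and a dense set of $b$, and then for all $b$ by continuity. Therefore $Z\in\mathcal W$.

*Step 2: without a clock, trajectories connect all of space-time.* An *arc* joins $(t,x)$ to $(t+\tau,\Phi^u_\tau(x))$, where $u\in\mathcal U$ and $\tau$ has either sign. We claim that any two points of $\mathbb R^{1+n}$ are joined by a finite chain of arcs.

We use the Chow–Rashevskii theorem [18]: if a family of smooth fields generates a Lie algebra of full rank at a point, then chains of its forward and backward trajectories reach a neighborhood of that point.

The Lie algebra of $X$ is $\mathcal L=\mathbb Rf+\mathcal L_0$, where $\mathcal L_0$ is the ideal generated by the $g_i$. Suppose $\mathcal L_0$ has rank $n-1$ everywhere. Define a smooth one-form by $\omega(\mathcal L_0)=0$ and $\omega(f)=1$. It is constant on each field of $\mathcal L$ and vanishes on all their brackets, so $d\omega=0$. Its primitive is a clock, a contradiction.

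Hence $\mathcal L_0$ has rank $n$ at some point $x_0$. The fields $\partial_t+X_u$ then generate a Lie algebra of full rank along $\mathbb R\times\{x_0\}$. By the theorem in $\mathbb R^n$, every class of mutually joined points meets this line. By the theorem in $\mathbb R^{1+n}$, every class has an interior point, and it is open because arcs act by diffeomorphisms. There is therefore only one class.

*Step 3: $\mathcal W$ is finite-dimensional.* Let $Z\in\mathcal W$ and write $Z^t=T_tZ$. For $k\ge1$,

$$j^k_xZ^t=0\quad\Longrightarrow\quad j^{k-1}_yZ^{t+\tau}=0,\qquad y=\Phi^u_\tau(x). \tag{10}$$

Indeed, $Z^{t+\tau}_v(\Phi^v_\tau(x'))=D\Phi^v_\tau(x')Z^t_v(x')$, and $(x',v)\mapsto(\Phi^v_\tau(x'),v)$ is a diffeomorphism. So $Z^{t+\tau}$ has zero $k$-jet at $(y,u)$, jointly in state and input. The fields $Z^{t+\tau}_u$ and $\partial_iZ^{t+\tau}$ thus have zero $(k-1)$-jets at $y$. By affinity, these fields determine the whole plant $Z^{t+\tau}$.

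The points joined to $(0,x_0)$ by $k$ arcs form a $\sigma$-compact set. By Step 2 and Baire's theorem, this set has nonempty interior for some $k$, which does not depend on $Z$. If $j^k_{x_0}Z=0$, then (10) gives $Z^t(x)=0$ on this set. All jets vanish at its interior points, and hence everywhere, by (10) and Step 2. Thus $Z\mapsto j^k_{x_0}Z$ is injective on $\mathcal W$.

*Step 4: conclusion.* The group $T_t$ preserves $\mathcal W$ and is continuous on it. Hence $T_t=e^{tB}$ there, with $(BZ)_u=-[X_u,Z_u]$. Let $E_2$ consist of the periods for which $\delta\lambda\in2\pi i\,\mathbb Z\setminus\{0\}$ for some eigenvalue $\lambda$ of $B$. Set $E=E_1\cup E_2$.

We have $e^{\delta B}-I=\varphi(\delta B)\,\delta B$ with $\varphi(z)=(e^z-1)/z$, and $\varphi(\delta B)$ is invertible for $\delta\notin E_2$. So for $\delta\notin E$, every solution of (4) commutes with $X$. The converse holds at every period.

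Finally, let $Y$ be an alias at such a period. Each $Y_u$ is complete, since its time-$\delta$ map is everywhere defined and onto. It commutes with $X_u$, so the time-one flow of $\delta(Y_u-X_u)$ is $F^Y_\delta(\cdot,u)\circ\Phi^u_{-\delta}=\mathrm{id}$. Thus $\delta(Y-X)$ is a hidden rotation. $\square$

### (ii) Proof of Lemma IV.1

Write $F=F_\delta(\cdot,u)$. Since $\partial_iF=DF\,V_i$, every field $W$ independent of $u$ satisfies

$$\partial_i(F^*W)=[V_i,F^*W]. \tag{11}$$

Equation (4) reads $Z_u=F^*Z_u$. Differentiating gives $F^*\partial_iZ=\partial_iZ-[V_i,Z_u]$. The field $\partial_iZ$ is independent of $u$, so a second differentiation gives

$$\big[V_i,\ \partial_iZ-[V_i,Z_u]\big]=-[\partial_iV_i,Z_u]-[V_i,\partial_iZ].$$

This is (5). $\square$

### (iii) Proof of Theorem IV.2

*Step 1: a dimension count.* Let $G(X,\lambda)$ be a vector-valued function on an open subset of $\mathcal P\times\mathbb R^d$. Assume that $G$, its $\lambda$-derivative, and its derivative along each fixed direction in $\mathcal P$ are jointly continuous. Every $G$ below has this property, by smooth dependence of solutions on parameters. The *rank* of $G$ means the rank of its derivative along compactly supported directions in $\mathcal P$.

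We claim that, for generic $X$, the function $G(X,\cdot)$ has no zero at which the rank exceeds $d$.

At such a zero, choose a $(d+1)$-dimensional space $\mathcal V$ of these directions, and a linear map $\Pi$ onto $\mathbb R^{d+1}$, so that the derivative of $\Pi G$ along $\mathcal V$ is invertible. It stays invertible on a neighborhood $\mathcal N\times K$, with $\mathcal N$ closed and $K$ compact. The set

$$\mathcal B=\{X\in\mathcal N:\ G(X,\lambda)=0\text{ for some }\lambda\in K\}$$

is closed. By the implicit function theorem, its intersection with any translate of $\mathcal V$ is covered by countably many $C^1$ images of open subsets of $\mathbb R^d$. So $\mathcal B$ is thin. Since $\mathcal P\times\mathbb R^d$ is second countable, countably many such neighborhoods suffice, which proves the claim.

*Step 2: general position.* Fix a rational point $u^0\in\mathcal U$ and an index $i$. In Steps 2–4, we work with the single-input plant $X_{u^0}+ug_i$ and rename it $X_u=f+ug$. Every perturbation of it is induced by a perturbation of the original plant.

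Its 2-jets have dimension $d_0=n(n+1)(n+2)$. Put $J=d_0+n+7$ and fix distinct rationals $u_1,\dots,u_J$. The following properties are generic.

**(a)** *The fields $f,g$ have no common zero, and their 1-jets are everywhere linearly independent.*

Apply Step 1 to $(f(x),g(x))$, which has rank $2n>n$. Then apply it to $\cos\vartheta\,j^1_xf+\sin\vartheta\,j^1_xg$, which has rank $n+n^2>n+1$.

**(b)** *Every nonconstant trajectory segment of $X_{u_j}$ contains a point where $f,g$ are independent.*

Otherwise, for some $x$ and integer $r$, there are $n+1$ distinct points $y_k=\Phi^{u_j}_{k/r}(x)$, $k=0,\dots,n$, with $g(y_k)-c_kX_{u_j}(y_k)=0$. These equations have $2n+1$ parameters $(x,c_0,\dots,c_n)$. Varying $g$ with $X_{u_j}$ fixed gives rank $n(n+1)>2n+1$.

Property (b) has a consequence that we use twice. Consider compact trajectory segments $\gamma_j$ of the fields $X_{u_j}$, all starting at $x$. Each nonconstant $\gamma_j$ contains a *private point*, meaning a point other than its endpoints, lying on no other $\gamma_k$, where $f,g$ are independent. To see this, take a compact subsegment on which $f,g$ are independent. Wherever it meets another $\gamma_k$, the two velocities are independent. The intersection parameters are therefore isolated, and so finite in number.

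**(c)** *No point lies on nonconstant closed orbits of three of the fields $X_{u_j}$.*

The three equations $\Phi^{u_j}_{\tau_j}(x)-x=0$ have $n+3$ parameters. Take each $\tau_j$ to be the minimal period. Perturbing $f$ near a private point moves one endpoint in any direction and fixes the other two. The rank is $3n>n+3$.

Call $j$ *good* at $x$ if $t\mapsto\Phi^{u_j}_t(x)$ is injective. By (a) and (c), at least $J-3$ indices are good at every $x$.

*Step 3: two perturbations.* Fix $x$ and $\delta$ such that all $J$ solutions exist on $[0,\delta]$. Fix a good index $j$ and a private point $y$ on its segment. Perturb $X_u$ in the direction $(u-u_j)q$, with $q$ supported near $y$. This changes neither the flow $\Phi_t=\Phi^{u_j}_t$ nor the sampled map near $(x,u_k)$ for $k\ne j$.

Write $W_t=\Phi_t^*W$ for any field $W$, and put $V^t=\int_0^tg_r\,dr$. Variation of constants and (11) give, at $u=u_j$,

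$$V=V^\delta,\qquad \partial_uV=\int_0^\delta[V^t,g_t]\,dt.$$

Choose flow-box coordinates $(t,\xi)$ around the segment, with $X_{u_j}=\partial_t$ and $x=(0,0)$. We claim that the following first variations are available.

- **(P1)** The vector $V(x)$ can be moved in any direction.
- **(P2)** With $V$ unchanged near $x$, the field $\partial_uV$ can be changed near $x$ by $a+Q\xi$, for any vector $a$ and matrix $Q$.

For (P1), the variation is $\int_0^\delta q(t,0)\,dt$, which is arbitrary.

For (P2), take $q=[X_{u_j},w]$ with $w$ supported near $y$. Then $q_t=\partial_tw_t$, and $w_0=w_\delta=0$ near $x$. The variation of $V^t$ there is $w_t$, so $V$ is unchanged. Integration by parts shows that the variation of $\partial_uV$ is

$$\int_0^\delta\big([w_t,g_t]+[V^t,\partial_tw_t]\big)\,dt=-2\int_0^\delta\Phi_t^*[g,w]\,dt.$$

Since $g$ and $X_{u_j}$ are independent at $y$, we may assume that $g$ is transverse to $\{\xi_1=0\}$ there. Let $\chi(t)$ be a narrow bump of integral one centered at $y$. Solve

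$$[g,w]=-\tfrac12\chi(t)(a+Q\xi),\qquad w=0\text{ on }\{\xi_1=0\}.$$

This is a linear differential equation along the trajectories of $g$. For small $\xi$, its solution vanishes outside a short interval in $t$. Multiplying by a cutoff in $\xi$ gives compact support and preserves the equation near the segment. This proves (P2).

*Step 4: the kernel.* Suppose $z=j^2_xZ$ satisfies $\Lambda(x,u_j)z=0$ for all $j$, but is not a multiple of $j^2_xX$. The parameters $(x,\delta,z)$ have dimension $d=n+1+d_0=J-6$. We exclude two cases.

Suppose first that $j^1_xZ\notin\mathbb R\,j^1_xX$, and write $Z_u=Z^0+uZ^1$. Consider the quadratic polynomial $j^1_xZ_u\wedge j^1_xX_u$. If it vanished identically, its extreme coefficients would give $j^1_xZ^0=c\,j^1_xf$ and $j^1_xZ^1=c'j^1_xg$. Its middle coefficient and (a) would then give $c=c'$, a contradiction. So $j^1_xZ_{u_j}$ is a multiple of $j^1_xX_{u_j}$ for at most two indices.

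For any other good index, (P2) changes $\Lambda(x,u_j)z$ by

$$-[a+Q\xi,Z_{u_j}](x)=Q\,Z^\xi_{u_j}(x)-DZ_{u_j}(x)\,a,$$

where $Z^\xi$ is the $\xi$-component. This vanishes for all $a,Q$ only if $j^1_xZ_{u_j}$ is a multiple of $j^1_x\partial_t$, which we have excluded. Each such perturbation leaves the equations for the other indices unchanged. The rank is at least $J-5>d$, so Step 1 rules out this case.

Otherwise, subtract a multiple of $j^2_xX$, which lies in the kernel by Lemma IV.1. We may then assume $j^1_xZ=0$ and $z\ne0$. The equations become $H_j(v_j,v_j)=0$, where $v_j=V(x,u_j)$ and $H_j=D^2Z_{u_j}(x)$. At most one $H_j$ is zero.

Whenever $H_j(v_j,\cdot)=0$, replace the $j$th equation by this linear one. By (P1), each good index with $H_j\ne0$ now contributes at least one to the rank. The rank is at least $J-4>d$. Applying Step 1 to each of the $2^J$ possible systems rules out this case too.

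*Step 5: conclusion.* Let $\mathcal G$ be the intersection of these generic sets over the countably many choices of $u^0,i,u_1,\dots,u_J$. Given $\mathcal C$, choose $u^0$ and all the test inputs inside it. If $j^2_xZ$ lies in the left side of (6), Step 4 gives

$$j^2_x(Z_{u^0},\partial_iZ)=c_i\,j^2_x(X_{u^0},g_i),\qquad i=1,\dots,m.$$

The $c_i$ agree, because $j^1_xX_{u^0}\ne0$ by (a). The reverse inclusion in (6) is Lemma IV.1. This proves (i). We have also shown that, at every $x$, we have $X(x)\ne0$ and the orbit is injective for a dense set of inputs.

For (ii), the plant $Y$ satisfies (4) on $\Omega$, so $j^2_xY=c(x)j^2_xX$ on $D$. Since $X(x)\ne0$, the function $c$ is smooth. Differentiating $Y=cX$ and comparing with $DY=c\,DX$ gives $\nabla c=0$. Thus $c$ is constant.

Under either additional hypothesis, some $Y$-solution started from a pair $(x,u)\in\Omega$ stays in $D$ on $[0,\delta]$. This persists under small changes of $u$, so we may assume that the $X_u$-orbit of $x$ is injective. Then $\Phi^u_{c\delta}(x)=F^Y_\delta(x,u)=\Phi^u_\delta(x)$ forces $c=1$. $\square$

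### (iv) Proof of Theorem V.2

Below, $C$ may change from line to line, but does not depend on $Y,\varepsilon,\beta,N$ or $\nu$. The variational equations bound the derivatives of $F^Y_\delta$ up to order $s$, and the inverse of $D_xF^Y_\delta$, uniformly on $\mathcal S\times\mathcal U$ and over $Y\in\mathcal M$.

*Step 1: stability up to scale.* By (6), each $x\in\mathcal S$ has finitely many inputs with $(x,u)\in\Omega$ whose stacked matrices $\Lambda^X(x)$ have kernel $\mathbb R\,j^2_xX$. The same inputs work at nearby points of $\mathcal S$, since the rank cannot drop and the kernel always contains $j^2_xX\ne0$. The smallest nonzero singular value is therefore locally bounded below. A finite cover of $\mathcal S$ gives a uniform bound, using pairs from a compact set $\Omega'\subset\Omega$.

Put $\eta=\|F^Y_\delta-F_\delta\|_{C^3(\Omega')}$. Lemma IV.1, applied to the plant $Y$, gives $\Lambda^Yj^2_xY=0$. Also $\|\Lambda^X-\Lambda^Y\|\le C\eta$. Hence $j^2_xY$ is within $C\eta$ of $\mathbb R\,j^2_xX$.

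Define $c(x)=\langle Y(x),X(x)\rangle/\|X(x)\|^2$. Both $j^2_xY-c(x)j^2_xX$ and $\nabla c(x)$ are linear in $j^2_xY$, have bounded coefficients, and vanish on $\mathbb R\,j^2_xX$. Both are therefore at most $C\eta$ in norm. Points of $\mathcal S$ are joined by paths of bounded length in $\mathcal S$. With $c_*=c(x_*)$, it follows that

$$\|Y-c_*X\|_{C^2(\mathcal S)}\le C\eta.$$

*Step 2: the scale.* There is $c_0\ge1$ with $|c_*|\le c_0$ for all $Y\in\mathcal M$. Choose $u$ near $u_*$ so that $(x_*,u)\in\Omega$, the orbit of $x_*$ is injective, and this orbit stays in the interior of $\mathcal S$ for $|t|\le c_0\delta$. Add $(x_*,u)$ to $\Omega'$.

For small $\eta$, Grönwall's inequality places $F^Y_\delta(x_*,u)$ within $C\eta$ of $\Phi^u_{c_*\delta}(x_*)$. It is also within $\eta$ of $\Phi^u_\delta(x_*)$. An injective immersion of a compact interval is bi-Lipschitz, so $|c_*-1|\le C\eta$. This proves (7) for small $\eta$. For other $\eta$, it follows from the boundedness of $\mathcal M$.

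*Step 3: sampling.* Since $\mathcal S$ has a $C^1$ boundary, there is a compact set $\Omega''\subset\Omega$ with the following property. For all small $\varrho$, each point $b\in\Omega'$ is the vertex of a solid convex cone in $\Omega''$ of height $\varrho$ and fixed aperture.

Suppose every grid cube of side $\kappa_0\varrho$ inside $\Omega''$ contains a sample, where $\kappa_0$ is a small constant. The samples in each cone are then $C\kappa_0\varrho$-dense in it. Rescaling and equivalence of norms on polynomials $\pi$ of degree below $s$ give the standard estimate

$$\|j^3_b\pi\|\le C\varrho^{-3}\max_\ell\|\pi(x_\ell,u_\ell)\|,$$

with the maximum taken over the samples in the cone.

For $Y\in\widehat{\mathcal M}$, let $\pi$ be the Taylor polynomial of $F^Y_\delta-F_\delta$ at $b$. Its values at these samples are at most $2\nu+C\varrho^s$. If $\nu\le\varrho^s$, then (7) yields $\|Y-X\|_{C^2(\mathcal S)}\le C\varrho^{s-3}$.

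There are $O(\varrho^{-(n+m)})$ cubes, and each has probability at least $\varrho^{n+m}/C$. By a union bound, all are occupied with probability at least $1-\beta$ once $N\ge C\varrho^{-(n+m)}\log(1/(\varrho\beta))$.

A true trajectory with $h\ge\varepsilon$ stays at distance at least $\varepsilon/C$ from $\partial\mathcal S$. Take $\varrho^{s-3}$ to be a sufficiently small multiple of $\varepsilon$. Grönwall's inequality then keeps the corresponding trajectory of every $Y\in\widehat{\mathcal M}$ in $\mathcal S$. This is the first inclusion in (8). The second holds because $X\in\widehat{\mathcal M}$. $\square$

### (v) Proof of Proposition VI.1

Put $a(p)=-p-\kappa p^3$, and write $Z_u=(Q_0+uQ_1)\partial_p+(P_0+uP_1)\partial_v$. Comparing powers of $u$ in $[X_u,Z_u]=0$ gives

$$\partial_vQ_1=0,\qquad P_1=L_fQ_1+\partial_vQ_0,\qquad P_0=L_fQ_0,$$

$$\partial_vP_1=0,\qquad L_fP_1+\partial_vP_0=a'Q_1,\qquad L_fP_0=a'Q_0.$$

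The first, second and fourth equations give $Q_1=\alpha(p)$, $P_1=\zeta(p)$ and $Q_0=-\tfrac12\alpha'v^2+\zeta v+\gamma(p)$. Using the third, the fifth becomes

$$-\tfrac32\alpha''v^2+3\zeta'v+\gamma'-(a\alpha)'=0.$$

Thus $\alpha$ is affine, $\zeta$ is constant, and $\gamma=a\alpha+c$ for a constant $c$. Subtracting $\zeta X$, we may assume $\zeta=0$, so that $P_0=a'\alpha v$.

The sixth equation now gives $ca'=0$ and $2a''\alpha+3a'\alpha'=0$. Hence $c=0$. Evaluating the second identity at $p=0$ gives $\alpha'=0$, and then $\alpha=0$ because $\kappa>0$. The original $Z$ was therefore a multiple of $X$.

If a nonzero multiple $cX$ were a hidden rotation, linearizing at the equilibrium $(p_u,0)$ would give $c\sqrt{1+3\kappa p_u^2}\in2\pi\mathbb Z$ for every $u\in\mathcal U$. This is impossible, since the left side is continuous and nonconstant in $u$. Theorem III.2 completes the proof. $\square$
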